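# CO-Optimal Transport with One Low-Rank Dataset: An Approximation Scheme and a Gap-ETH Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

CO-Optimal Transport (COOT) aligns both the samples and the features of two data matrices. The problem is non-convex and is usually handled by local search. We show how the time needed to solve it globally, to a prescribed relative accuracy, depends on the rank of the data. Consider the loss $|\cdot|^p$ for a fixed rational $p\ge1$, and matrices with at most $N$ rows and columns. If one matrix has rank $r$ and the other is arbitrary, a randomized algorithm finds couplings within a factor $1+\varepsilon$ of the optimum. Its running time is $f(r,\varepsilon)N^{2r}$ times a fixed polynomial in the input length. The same holds for the Gromov-Wasserstein (GW) problem. Conversely, under the randomized Gap Exponential Time Hypothesis (Gap-ETH), every constant-factor approximation needs time $N^{\Omega(r)}$. This holds already for the squared loss and the squared distance matrices of two point clouds in $\mathbb R^r$, where COOT and GW coincide. As an application, we obtain a randomized $(1+\varepsilon)$-approximation for co-clustering any matrix into $g\times m$ blocks, in time $f(gm,\varepsilon)$ times a fixed polynomial. The function $f$ is exponential in a polynomial, so these guarantees are theoretical.

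## 1 Introduction

Two datasets collected with different instruments may share neither their samples nor their features. The Gromov-Wasserstein (GW) distance [1] matches their samples by comparing pairwise similarities. Redko, Vayer, Flamary and Courty [2] introduced CO-Optimal Transport (COOT), which works on the raw matrices and matches their features too. They showed that it coincides with GW on squared Euclidean distance matrices, and applied it to domain adaptation and co-clustering. Their solver, block coordinate descent, has no guarantee relative to the global optimum.

Such a guarantee requires some structure. COOT is polynomially solvable with very few features [3]. In general, however, any finite approximation ratio decides graph isomorphism (see [2, Proposition 1] and [4]). The general approximation schemes for quadratic assignment [5, 6] have an *additive* error, proportional to the scale of the entries. An additive bound says little when two datasets align well, because the optimum is then far below that scale.

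Low rank is a natural structure to exploit. It is present in factor models, in co-clustering summaries, and in the squared distances of low-dimensional point clouds. It has been used to accelerate local GW solvers [7], and to solve GW between two low-dimensional clouds to an absolute tolerance [8, 9]. We know of no earlier relative-error scheme that allows one matrix to be arbitrary. Nor do we know of a lower bound forcing the exponent of the running time to grow with the dimension.

In this work we prove both. For the losses $|\cdot|^p$, a bound $r$ on the rank of *one* matrix gives a $(1+\varepsilon)$-approximation for COOT and GW. The exponent of $N$ is $2r+O(1)$, whatever $\varepsilon$ is. For the squared loss and under randomized Gap-ETH, an exponent linear in $r$ is necessary for *every* constant approximation factor, even for Euclidean GW. The lower bound comes from approximate symmetries of the data. It does not apply to co-clustering, for which we obtain an approximation scheme with a constant exponent.

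Section 2 presents the scheme. Section 3 treats GW and the lower bound, and Section 4 treats co-clustering. The proofs are in the supplementary materials.

## 2 COOT with one low-rank dataset

**Notations.** We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\Pi(\mathbf w,\mathbf w')$ for the couplings of two probability vectors. For a random variable or vector, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. The exponent $p\ge1$ is a fixed rational, and implicit constants may depend on it. Inputs are rational, and "poly" is a polynomial in their bit length whose degree depends only on $p$. Powers and norms are evaluated to polynomially many bits. Rows and columns of weight zero are deleted.

### 2.1 Optimization problem and main result

Let $\mathbf X\in\mathbb R^{n\times d}$ and $\mathbf X'\in\mathbb R^{n'\times d'}$ have sample weights $\mathbf w,\mathbf w'$ and feature weights $\mathbf v,\mathbf v'$. Put
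$$
J(\pi^s,\pi^v)=\sum_{i,j,k,l}|X_{ik}-X'_{jl}|^p\,\pi^s_{ij}\pi^v_{kl}.
$$
Then $\mathrm{COOT}(\mathbf X,\mathbf X')$ is the minimum of $J$ over $\Pi(\mathbf w,\mathbf w')\times\Pi(\mathbf v,\mathbf v')$. Given two couplings, we regard $(i,j)\sim\pi^s$ and $(k,l)\sim\pi^v$ as independent random pairs, so that $J=\|X_{ik}-X'_{jl}\|_p^p$.

**Theorem 1.** *Let $\mathbf X$ and all weights be arbitrary, let $\mathbf X'$ have rank $r\ge1$, and let $0<\varepsilon\le1/2$. A randomized algorithm running in time*
$$
2^{(r/\varepsilon)^{O(1)}}\,(dd')^{r}\cdot\mathrm{poly}
$$
*returns couplings that satisfy $J(\pi^s,\pi^v)\le(1+\varepsilon)\,\mathrm{COOT}(\mathbf X,\mathbf X')$ with probability at least $2/3$.*

### 2.2 Properties of the objective

Write $X'_{jl}=\langle a_j,b_l\rangle$ with $a_j,b_l\in\mathbb R^r$. The first property is that $r$ matched features give each sample $i$ a rough estimate $\hat a_i$ of the vector $a_j$ to which it is transported. The proof uses $\ell_p$ volume sampling, as in column subset selection [10].

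**Proposition 1 (Seeds).** *Let $\mathbf X'$ have rank $r$. For any two couplings there are pairs $(k_t,l_t)_{t\in[r]}$, with $b_{l_1},\dots,b_{l_r}$ linearly independent, such that the vectors defined by*
$$
\langle\hat a_i,b_{l_t}\rangle=X_{ik_t}\qquad(t\in[r]) \tag{1}
$$
*satisfy $\|\langle a_j-\hat a_i,b_l\rangle\|_p\le r\,J(\pi^s,\pi^v)^{1/p}$.*

The second property is that, around such estimates, the sample cost induced by the unknown feature coupling is close to a member of a short list. The length of the list does not depend on the size of the data.

**Proposition 2 (Surrogate costs).** *Given $\mathbf X,\mathbf w,\mathbf v$, vectors $\hat a_i\in\mathbb R^r$ and $0<\eta\le1/2$, a randomized algorithm lists $2^{(r/\eta)^{O(1)}}$ explicit functions $\psi:[n]\times\mathbb R^r\to\mathbb R$ in time $2^{(r/\eta)^{O(1)}}\mathrm{poly}$, with the following property.*

*Fix a finitely supported random pair $(k,b)\in[d]\times\mathbb R^r$ with $k\sim\mathbf v$, and put $\varphi_i(a)=\mathbb E|X_{ik}-\langle a,b\rangle|^p$. Suppose that $\|b\|_p\le1$ and $\sum_iw_i\varphi_i(\hat a_i)\le1$. Then, with probability at least $0.9$, there are a listed $\psi$ and numbers $e_i\ge0$ with $\sum_iw_ie_i\le\eta$ such that*
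$$
|\varphi_i(\hat a_i+u)-\varphi_i(\hat a_i)-\psi(i,u)|\le\eta|u|^p+e_i\qquad\text{for all }i,u .
$$

Sampling differences of costs is an idea from active $\ell_p$ regression and its multi-response version [11, 12]. Guessing a sample is standard in low-rank approximation [13] and clustering [14]. Here the sample would have to come from the unknown coupling, and guessing it directly would put $\eta$ in the exponent of $N$. We avoid this by dominating its law by one that we can compute.

### 2.3 Optimization algorithm and complexity

Let $\mathcal P$ be a nonempty, explicitly given polytope of pairs $(\pi^s,\pi^v)$ of nonnegative matrices with row sums $\mathbf w$ and $\mathbf v$. For a matrix $\mathbf M$, consider the following linear program, in the spirit of [5]:
$$
\min_{(\pi^s,\pi^v)\in\mathcal P,\ \mathbf f\in\mathbb R^n}\ \langle\mathbf w,\mathbf f\rangle+\langle\mathbf M,\pi^s\rangle
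\quad\text{s.t.}\quad
\sum_{k,l}|X_{ik}-X'_{jl}|^p\pi^v_{kl}\le f_i+M_{ij}\quad\forall i,j. \tag{2}
$$
At every feasible point, its objective is at least $J(\pi^s,\pi^v)$. Proposition 2 supplies an $\mathbf M$ for which this bound is nearly tight.

**Proposition 3 (Refinement).** *Given a factorization $X'_{jl}=\langle a_j,b_l\rangle$ in $\mathbb R^r$, vectors $\hat a_i$, $\sigma\ge0$ and $0<\eta\le1/2$, a randomized algorithm returns a pair in $\mathcal P$ in time $2^{(r/\eta)^{O(1)}}\mathrm{poly}$. If a fixed pair $\pi_*\in\mathcal P$ satisfies*
$$
\|b_l\|_p\le1,\qquad\|a_j-\hat a_i\|_p\le\sigma,\qquad\|X_{ik}-\langle\hat a_i,b_l\rangle\|_p\le\sigma, \tag{3}
$$
*then the output has cost at most $J(\pi_*)+\eta\sigma^p$ with probability at least $0.9$.*

**Algorithm 1: Seeded solver for COOT**

1. Factor $\mathbf X'$ in a well-conditioned basis.
2. For every $r$ feature pairs with independent $b_{l_t}$, compute $\hat a$ from (1).
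3. For each $\hat a$, run Proposition 3 with $\sigma=0$ and with every power of two $\sigma\in[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$.
4. Return the cheapest couplings found.

The dependence on $1/\varepsilon$ cannot be polynomial unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for $r=1$ and $p=2$. Take uniform weights, a graph Laplacian $\mathbf X$, and $\mathbf X'=\mathbf s\mathbf s^\top$ for a balanced sign vector $\mathbf s$. COOT then maximizes $\mathbf s_1^\top\mathbf X\mathbf s_2$ over balanced sign vectors. By Cauchy-Schwarz, this maximum is four times the maximum bisection. The COOT value is a multiple of $n^{-2}$ bounded by $O(n^2)$, so accuracy $\varepsilon=n^{-5}$ determines it for large $n$.

## 3 Relation with the Gromov-Wasserstein distance

**Approximation scheme.** For square matrices, $GW(\mathbf C,\mathbf C')$ is the minimum of $J(\pi,\pi)$ over $\pi\in\Pi(\mathbf w,\mathbf w')$. COOT is in general only a lower bound on GW. However, the constraint $\pi^s=\pi^v$ is linear, so it can be included in $\mathcal P$.

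**Theorem 2.** *Let $\mathbf C$ be any square matrix and $\mathbf C'$ a square matrix of rank $r$. In the time of Theorem 1, one can find a coupling with $J(\pi,\pi)\le(1+\varepsilon)\,GW(\mathbf C,\mathbf C')$ with probability at least $2/3$.*

Squared distance matrices of points in $\mathbb R^r$ have rank at most $r+2$. Theorem 2 therefore compares any weighted graph with the squared distances of a low-dimensional point cloud.

**Lower bound.** By *Euclidean GW* we mean the case of $p=2$, uniform weights, and the squared distance matrices of two multisets of $N$ points. In this case COOT equals GW [2, Proposition 3].

We use the standard bounded-occurrence form of randomized Gap-ETH [15, 16]. It asserts that, for some constants $c_1,\gamma,\Delta>0$, no randomized $O(2^{c_1n})$-time algorithm solves the following problem. The input is a 3-CNF formula with $n$ variables, each in at most $\Delta$ clauses. One must distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.

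**Theorem 3.** *Assume randomized Gap-ETH. There is $c>0$ such that, for all fixed $C\ge1$ and $r\ge C^6/c$, no randomized algorithm approximates Euclidean GW in $\mathbb R^r$ within a factor $C$ in time $O(N^{cr/C^6})$. This holds for coordinates with $O(\log N)$ bits. It also holds for COOT with $p=2$ between matrices of rank at most $r+2$.*

Under this hypothesis, the exponents in Theorems 1 and 2 are optimal for $p=2$ up to a constant factor. Moreover, any algorithm running in time $f(r)N^{O(1)}$ has approximation ratio $\Omega(r^{1/6})$.

NP-hardness of GW (see, e.g., [17]) gives no such dependence on the dimension. Hardness in the dimension is known for finding a congruent copy of one set *inside* another [18]. That problem is different, because GW must match all points on both sides.

Our construction builds on the finely subdivided paths with which Andoni, Naor and Neiman [19] simulate graph metrics in Wasserstein space. We arrange such paths into Cayley-type graphs that are invariant under a group of rotations. A single rotation angle then stores $\Theta(\log N)$ Boolean variables. The combinatorial part adapts list decoding from [20] and agreement arguments from [21, 22].

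## 4 Co-clustering and data summarization

COOT-clustering [2] minimizes $\mathrm{COOT}(\mathbf X,\mathbf X_c)$ over summaries $\mathbf X_c\in\mathbb R^{g\times m}$ with prescribed cluster weights $\mathbf w',\mathbf v'$. If $\mathbf w,\mathbf v$ are uniform and the cluster weights are optimized too, we obtain the classical problem of approximating $\mathbf X$ by a matrix with $g\times m$ constant blocks [23].

Clustering rows and columns separately solves the classical problem within a constant factor [24, 25]. Approximation schemes are known for related problems on binary matrices [13, 26]. Proposition 3 gives a scheme for arbitrary entries.

**Theorem 4.** *For any $\mathbf X$, the loss $|\cdot|^p$ and $0<\varepsilon\le1/2$, both co-clustering problems can be solved within a factor $1+\varepsilon$, with probability at least $2/3$, in time $2^{(gm/\varepsilon)^{O(1)}}\mathrm{poly}$.*

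## 5 Discussion and conclusion

Low rank on one side suffices to approximate COOT and GW to any relative accuracy. The exponent of the running time comes entirely from the search for $r$ seeds. For the squared loss, Gap-ETH rules out a sublinear exponent.

Two questions remain open here. We do not know whether an approximation ratio depending only on $r$ is achievable in time $f(r)N^{O(1)}$. We have also proved the lower bound only for $p=2$.

# Supplementary materials

Sections A, B and C contain the proofs for Sections 2, 3 and 4. Auxiliary notation is local to each proof.

## A Proofs from Section 2

We use well-conditioned bases [27]. For an explicitly given $r$-dimensional subspace of a weighted $\ell_p$ space, one can compute in polynomial time a basis in which the norm is within a factor $(2r)^{O(1)}$ of the Euclidean norm.

### A.1 Proof of Proposition 1

Let $(k_t,l_t)$, $0\le t\le r$, be independent draws from $\pi^v$, and put $D=\det(b_{l_1},\dots,b_{l_r})$. The $b_l$ span $\mathbb R^r$, so $\mathbb E|D|^p>0$. Let $\widetilde{\mathbb E}$ denote expectation after reweighting by $|D|^p/\mathbb E|D|^p$. This leaves $(i,j)$ and $(k_0,l_0)$ independent of the seeds, with their original laws.

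Let $D_t$ be $D$ with $b_{l_t}$ replaced by $b_{l_0}$. By (1) and Cramer's rule,
$$
\langle\hat a_i-a_j,b_{l_0}\rangle=\sum_{t=1}^r\frac{D_t}{D}\,(X_{ik_t}-X'_{jl_t}).
$$
The determinant $D_t$ has the law of $D$ and does not involve $(k_t,l_t)$. Hence
$$
\widetilde{\mathbb E}\Big|\frac{D_t}{D}(X_{ik_t}-X'_{jl_t})\Big|^p\le\frac{\mathbb E|D_t|^p}{\mathbb E|D|^p}\,J=J.
$$
Minkowski's inequality gives $\widetilde{\mathbb E}|\langle\hat a_i-a_j,b_{l_0}\rangle|^p\le r^pJ$. Some choice of seeds does at least as well as this average. ∎

### A.2 Proof of Proposition 2

For $\zeta=(z,b)\in\mathbb R^n\times\mathbb R^r$, define
$$
\|\zeta\|^p=\sum_iw_i|z_i|^p+|b|^p,\qquad F_\zeta(i,u)=|z_i-\langle u,b\rangle|^p-|z_i|^p .
$$
For a function $H(i,u)$, let $[H]$ be the infimum of all $\theta$ such that $|H(i,u)|\le\theta|u|^p+e_i$ for some $e_i\ge0$ with $\sum_iw_ie_i\le\theta$. This quantity is homogeneous and subadditive.

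Fix a small $\delta>0$ and put $h(x,y)=|x-y|^p-|x|^p-|y|^p$. There is $K=O(\delta^{1-p})$, with $K\ge1$, such that
$$
\big||x-y|^p-|x|^p\big|\le\delta|x|^p+K|y|^p,\qquad |h(x,y)|\le\delta|x|^p+K|y|^p. \tag{4}
$$
Indeed, the first left side is at most $p|y|(|x|+|y|)^{p-1}$, and one separates the cThe first inequality, applied to both terms of $F$, gives
$$
\|\zeta\|\le1,\quad\|\zeta-\zeta'\|\le2\delta\quad\Longrightarrow\quad[F_\zeta-F_{\zeta'}]=O(\delta+K\delta^p)=O(\delta). \tag{5}
$$

**Lemma 1.** *Let $\xi=(z,b)$ be random with $\|\xi\|\le1$. Let $\widehat{\mathbb E}$ be the average over $s$ independent copies, for a suitable $s=(r/\delta)^{O(1)}$. Then the expected value of $[\widehat{\mathbb E}F_\xi-\mathbb EF_\xi]$ is $O(\delta)$.*

*Proof.* Hoeffding's inequality and a net give the following standard fact. If a random function on the unit ball of $\mathbb R^r$ is bounded by $B\ge1$ and is $B$-Lipschitz, then $(rB/\delta)^{O(1)}$ samples make its expected uniform deviation at most $\delta$.

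Put $\rho_i=\|z_i\|_p$, so that $\sum_iw_i\rho_i^p\le1$. Let $M^p=K^2/\delta^2$ and $t=\langle u,b\rangle$, noting that $|t|\le|u|$. Decompose
$$
F_\xi(i,u)=|t|^p+h(z_i,t)\mathbf 1_{|z_i|\le M\rho_i}+h(z_i,t)\mathbf 1_{|z_i|>M\rho_i}.
$$
The last two terms vanish when $\rho_i=0$.

*First term.* By homogeneity and the standard fact, its deviation is at most $\theta|u|^p$ for all $u$, with $\mathbb E\theta\le\delta$.

*Second term.* Let $M'=M(K/\delta)^{1/p}$. For $|u|\ge M'\rho_i$, (4) bounds the term by $\delta|u|^p+KM^p\rho_i^p\le2\delta|u|^p$. On the ball $|u|\le M'\rho_i$, rescale $u$ to the unit ball and divide the term by $\rho_i^p$. The standard fact applies with $B=O(M'^p)$, so the expected uniform deviation on this ball is at most $\delta\rho_i^p$.

*Third term.* Let $\kappa_i$ be the empirical frequency of $|z_i|>M\rho_i$, and let $S_i=\widehat{\mathbb E}|z_i|^p$. If $\kappa_i\le\delta/K$, use $|h|\le\delta|z_i|^p+K|t|^p$. Otherwise use $|h|\le\delta|t|^p+K|z_i|^p$. In both cases,
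$$
\widehat{\mathbb E}\,|h(z_i,t)|\mathbf 1_{|z_i|>M\rho_i}\le\delta|u|^p+(\delta+K^2\kappa_i/\delta)S_i . \tag{6}
$$
Independence and Markov's inequality give $\mathbb E(\kappa_iS_i)\le(M^{-p}+1/s)\rho_i^p$. For $s\ge M^p$, the last term in (6) therefore has expectation at most $3\delta\rho_i^p$. Taking expectations in (6) also bounds the population mean by $\delta|u|^p+3\delta\rho_i^p$.

Adding the three bounds and averaging the error terms over $i$ proves the lemma. ∎

**The algorithm.** Define the subspaces
$$
V_0=\big\{\big((-\langle\hat a_i,b\rangle)_i,\ b\big):b\in\mathbb R^r\big\},\qquad V_k=V_0+\mathbb R\,(X_{\cdot k},0).
$$
Compute the distance $D_k$ from $(X_{\cdot k},0)$ to $V_0$. This is an $\ell_p$ regression, and a constant-factor approximation would only change the constants below.

For a pair $(k,b)$ as in the proposition, put $\zeta=((X_{ik}-\langle\hat a_i,b\rangle)_i,\,b)$. The function to approximate is $\mathbb EF_\zeta$. We have $\zeta\in V_k$, $\operatorname{dist}(\zeta,V_0)=D_k$ and $\mathbb E\|\zeta\|^p\le2$. In particular $\sum_kv_kD_k^p\le2$. If this inequality fails, no admissible pair exists and any list will do.

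Set $q_k=v_kD_k^p/4$ for $k\in[d]$, and $q_0=1-\sum_{k\in[d]}q_k\ge1/2$. Draw $\lceil40s\delta^{-p}\rceil$ indices from $q$. For each drawn index $k$, build a $\delta$-net of the ball of radius $2$ in $V_k$. Since $\dim V_k\le r+1$, a well-conditioned basis gives a net with $(r/\delta)^{O(r)}$ points. List all functions
$$
\psi=\frac2s\sum_{t=1}^sF_{\xi'_t},
$$
where $\xi'_1,\dots,\xi'_s$ range over the union of these nets. The list has length $2^{(r/\delta)^{O(1)}}$.

**Correctness.** Reweight the law of $(k,b)$ by $\|\zeta\|^p/2$ and put $\xi=\zeta/\|\zeta\|$. Give the missing mass to $\xi=0$. By homogeneity, $\mathbb EF_\zeta=2\mathbb EF_\xi$.

Give $\xi\neq0$ the label $k$ if $\|\zeta\|\le D_k/\delta$. In all other cases, give it the label $0$. Then $\xi$ is always within $\delta$ of the subspace indexed by its label. Moreover,
$$
\Pr(\text{label}=k)\le\frac{v_kD_k^p}{2\delta^p}=2\delta^{-p}q_k\qquad(k\in[d]),
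$$
and $\Pr(\text{label}=0)\le2\delta^{-p}q_0$ trivially.

In the analysis, we can therefore apply rejection sampling to an infinite sequence of draws from $q$. Each draw is accepted with probability $\delta^p/2$, and accepted indices have the law of the label. To each accepted index, attach a vector drawn from the conditional law of $\xi$. The first $s$ such vectors $\xi_1,\dots,\xi_s$ are independent copies of $\xi$.

By Markov's inequality, with probability at least $0.95$ they all come from indices that the algorithm drew. Each $\xi_t$ is then within $2\delta$ of a net point $\xi'_t$. Lemma 1, Markov's inequality and (5) show that, with probability at least $0.9$, some listed function has $[\psi-\mathbb EF_\zeta]=O(\delta)$. Take $\delta$ to be a small multiple of $\eta$. ∎

### A.3 Proof of Proposition 3

Suppose first that $\sigma=0$. Search $\mathcal P$ for a pair such that $\pi^s$ is supported on $\{(i,j):a_j=\hat a_i\}$ and $\pi^v$ is supported on $\{(k,l):X_{ik}=\langle\hat a_i,b_l\rangle\ \forall i\}$. This is a linear feasibility problem. Under (3) it is solved by $\pi_*$, and every solution has cost zero. If it is infeasible, return any pair.

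Otherwise, divide $\mathbf X$, $a$ and $\hat a$ by $\sigma$, so that $\sigma=1$. Apply Proposition 2 with accuracy $\eta/4$. Put $u_{ij}=a_j-\hat a_i$. For each listed $\psi$, solve (2) with
$$
M_{ij}=\psi(i,u_{ij})+\tfrac\eta4|u_{ij}|^p,
$$
and keep the cheapest pair.

By (3), the pair $(k,b_l)$ drawn from $\pi^v_*$ is admissible in Proposition 2. Take the resulting $\psi$ and $e_i$, and set $f_i=\varphi_i(\hat a_i)+e_i$. Then
$$
\varphi_i(a_j)\le f_i+M_{ij}\le\varphi_i(a_j)+2e_i+\tfrac\eta2|u_{ij}|^p .
$$
The left inequality says that $(\pi_*,\mathbf f)$ is feasible for (2). The right one bounds its objective by $J(\pi_*)+\eta$. Since the objective of (2) dominates $J$, the claim follows. ∎

### A.4 Proof of Theorem 1

Every feature coupling gives $l$ the known law $\mathbf v'$. We can therefore choose and scale a well-conditioned basis in advance, so that
$$
\|b_l\|_p\le1,\qquad|u|\le K\|\langle u,b_l\rangle\|_p\quad\text{for all }u\in\mathbb R^r,
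$$
with $1\le K\le(2r)^{O(1)}$.

Let $\pi_*$ be optimal, with cost $\omega^p$. The seeds of Proposition 1 give
$$
\|a_j-\hat a_i\|_p\le Kr\omega,\qquad\|X_{ik}-\langle\hat a_i,b_l\rangle\|_p\le(r+1)\omega .
$$
The optimum is attained at vertices of the transport polytopes. Thus either $\omega=0$ or $2^{-\mathrm{poly}}\le\omega\le2^{\mathrm{poly}}$. One of the scales tried in Algorithm 1 consequently satisfies $K(r+1)\omega\le\sigma\le2K(r+1)\omega$.

For these seeds and this scale, (3) holds. Proposition 3 with $\eta=\varepsilon/(2K(r+1))^p$ gives cost at most $(1+\varepsilon)\omega^p$. There are at most $(dd')^r$ choices of seeds and polynomially many scales. ∎

## B Proofs from Section 3

### B.1 Proof of Theorem 2

Repeat Section A.4 with $\mathcal P=\{(\pi,\pi):\pi\in\Pi(\mathbf w,\mathbf w')\}$. Only the lower bound on a nonzero optimum needs a new argument.

By Carathéodory's theorem, an optimal coupling dominates $\pi_0/(nn')$ entrywise for some vertex $\pi_0$. Hence $GW\ge J(\pi_0,\pi_0)/(nn')^2$. If $GW>0$, then $J(\pi_0,\pi_0)>0$, and so $GW\ge2^{-\mathrm{poly}}$. ∎

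### B.2 From formulas to agreement games

An *agreement game* consists of a graph $([k],E)$ and nonempty label sets $\Sigma_u\subseteq[s]$. Each edge $uv$ carries two maps, from $\Sigma_u$ and from $\Sigma_v$, into a common set. Two labels *agree* if their images are equal. The *value* of the game is the largest fraction of edges on which a labeling agrees.

**Lemma 2.** *There is $A=A(\gamma,\Delta)$ with the following property. For fixed integers $\ell\ge1$ and $k\ge A\ell^5$, a randomized reduction running in time polynomial in $s$ and $n$ either refutes a Gap-ETH formula or maps it to a game on $k$ vertices with $s=2^{O(\ell^5n/k)}$. With probability $1-o(1)$, satisfiable formulas give value $1$, and negative instances are refuted or give value less than $1/(2\ell^2)$.*

*Proof.* We may assume that every variable occurs. Let $\lambda=A\ell^5$. For each clause $Q$, form $U_Q\subseteq[k]$ by including each vertex independently with probability $\lambda/k$. For a variable $x$, put $U_x=\bigcup_{Q\ni x}U_Q$. This set includes vertices independently, with a probability $p_x\in[\lambda/k,\Delta\lambda/k]$.

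The labels of $u$ are the assignments to $\{x:u\in U_x\}$ that satisfy every clause $Q$ with $u\in U_Q$. With probability $1-o(1)$ there are $O(\lambda n/k)$ such variables for every $u$, and we abort otherwise. An empty label set refutes the formula. The graph is complete, and labels agree when they coincide on their common variables. Satisfiable formulas clearly give value $1$.

Put $\delta=1/(2\ell^2)$, $\beta=\gamma/24$ and $\delta'=\beta\delta^2/8$. Fix any graph $G$ on $[k]$ with at least $\delta\binom k2$ edges. Call an ordered pair of distinct vertices *weak* if they have fewer than $\delta'k$ common neighbors in $G$.

The neighborhood $W$ of a uniform vertex satisfies $\mathbb E|W|^2\ge\delta^2k^2/4$. It contains at most $\delta'k^2$ weak pairs in expectation. So we can fix $W$ with
$$
|W|^2-\beta^{-1}\#\{\text{weak pairs in }W\}\ge\delta^2k^2/8 .
$$
In particular, $|W|\ge\delta k/3$, and $W$ contains at most $\beta|W|^2$ weak pairs.

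Choose $u_Q\in W\cap U_Q$ and $u_x\in W\cap U_x$ uniformly at random whenever these sets are nonempty. Call $Q$ *good* if $u_Q$ exists and, for every $x\in Q$, the vertices $u_Q,u_x$ are equal or have a common neighbor in $U_x$.

By symmetry, if $u_Q$ and $u_x$ exist and differ, they form a uniform ordered pair of distinct vertices of $W$. This pair is weak with probability at most $2\beta$. The probability that $U_x$ contains a non-weak pair but none of its common neighbors is at most $(kp_x)^2(1-p_x)^{\delta'k}$. Therefore
$$
\Pr(Q\text{ is not good})\le e^{-\delta\lambda/3}+6\beta+3(\Delta\lambda)^2e^{-\delta'\lambda}\le\gamma/2
$$
when $A$ is large enough.

Each of these events is independent of all but $O(\Delta^2)$ others, and the number of graphs $G$ is a constant. By Chebyshev's inequality, with probability $1-o(1)$, more than a $1-\gamma$ fraction of the clauses are good for every $G$.

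Now suppose that a labeling agrees on the edges of such a $G$. Give each variable $x$ its value in the label of $u_x$, or any value if $u_x$ is undefined. On a good clause $Q$, this assignment coincides with the label of $u_Q$, so it satisfies $Q$. The formula is therefore not a negative instance. ∎

### B.3 From agreement games to point clouds

We first record a standard Procrustes-type inequality.

**Lemma 3.** *Let a coupling $(y,y')$ have Euclidean GW cost $J$, and suppose that $\operatorname{Cov}(y)\succeq\lambda I$ with $\lambda>0$. Then some affine isometry $\Phi$ satisfies $\mathbb E|\Phi(y)-y'|^2\le J/(2\lambda)$.*

*Proof.* Center both clouds, and apply an orthogonal map to $y$ so that $\mathbb E\,yy'^\top$ is symmetric positive semidefinite. Put $D=y-y'$ and $S=y+y'$. Then $\mathbb E\,DS^\top$ is symmetric and $\mathbb E\,SS^\top\succeq\lambda I$.

Take two independent copies of the coupling. Centered inner products are orthogonal in $L^2$ to functions of a single copy. Hence
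$$
J\ge4\,\mathbb E\big(\langle y_1,y_2\rangle-\langle y'_1,y'_2\rangle\big)^2
=2\,\mathbb E\langle D_1,S_2\rangle^2+2\operatorname{tr}\big((\mathbb E\,DS^\top)^2\big)
\ge2\lambda\,\mathbb E|D|^2. \qquad∎
$$

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. From an agreement game and an integer $\ell\ge1$, one can construct $N$-point multisets $Y,Y'\subset\mathbb R^{2k+3}$ and a number $\tau\ge N^{-O(1)}$, with $N\le(k|E|)^{O(1)}(2\ell s)^{O(\ell)}$, such that:*

- *if the game has value $1$, then $GW\le\tau$;*
- *if the game has value less than $1/(2\ell^2)$, then $GW\ge c_0\ell\tau$.*

*The coordinates can be computed to precision $N^{-O(1)}$ in time $N^{O(1)}$.*

*Proof.*

**Step 1: Encoding labels.** Choose a prime $P$ with $\max(s,2\ell)<P\le2\max(s,2\ell)$. Put $B=4\ell P$ and $q=B^{2\ell}$. For $\alpha\in[s]$, define
$$
\operatorname{id}(\alpha)=\sum_{t=0}^{2\ell-1}(\alpha^t\bmod P)\,B^t\in[0,q).
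$$
We claim that no nonzero integer vector $z$ with $\|z\|_1\le2\ell$ satisfies $\sum_\alpha z_\alpha\operatorname{id}(\alpha)\equiv0\pmod q$.

In such a relation, the coefficient of each $B^t$ has absolute value below $B$. Reducing modulo successive powers of $B$ shows that all these coefficients vanish. Thus $\sum_\alpha z_\alpha\alpha^t\equiv0\pmod P$ for all $t<2\ell$. The support of $z$ has at most $2\ell$ elements, so the Vandermonde determinant gives $z\equiv0\pmod P$. Hence $z=0$.

**Step 2: Word distances.** For each edge $e=uv$, define a bipartite graph with nodes $(e,x,y,j)$, where $x,y\in\mathbb Z_q$ and $j\in\{0,1\}$. For each agreeing pair $(\alpha,\beta)$ and all $x,y$, join
$$
(e,x,y,0)\quad\text{to}\quad(e,\ x+\operatorname{id}\alpha,\ y+\operatorname{id}\beta,\ 1)
$$
by a *wire*. For $a\in\mathbb Z_q^k$, let $D_e(a)$ be the graph distance from $(e,a_u,a_v,0)$ to $(e,0,0,1)$.

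A labeling $(\alpha_u)$ of value $1$ gives $D_e(a)=1$ for all $e$, with $a_u=-\operatorname{id}\alpha_u$. If instead the value is less than $1/(2\ell^2)$, we claim that
$$
\sum_e\min(D_e(a),\ell)\ge\ell|E|/2\qquad\text{for every }a. \tag{7}
$$

By Step 1, each $u$ has at most one $z_u\in\mathbb Z^{\Sigma_u}$ with $\|z_u\|_1\le\ell$ and $\sum_\alpha z_u(\alpha)\operatorname{id}\alpha\equiv-a_u$. Suppose that $D_e(a)\le\ell$. A shortest path gives a signed combination of at most $\ell$ agreeing pairs, with coefficients summing to $1$. Its two marginals must be $z_u$ and $z_v$. Their pushforwards under the maps of $e$ are equal and nonzero, so the supports of $z_u$ and $z_v$ contain an agreeing pair.

Choose each label uniformly from the support of $z_u$, or arbitrarily if there is no such support. Each edge with $D_e(a)\le\ell$ then agrees with probability at least $\ell^{-2}$. Fewer than half of the edges can therefore have $D_e(a)\le\ell$, which proves (7).

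**Step 3: The network.** Work in $\mathbb C^k\times\mathbb R^3$. Write $\mathbf e_u$ for the basis vectors of $\mathbb C^k$, and call the last three coordinates the *tag*. Put $\chi(x)=\exp(2\pi\mathrm ix/q)$. Let $R_a$ multiply each coordinate $u$ by $\chi(a_u)$ and fix the tag.

Number the edges by $e\in[|E|]$ and the agreeing pairs of each edge by $h\in[s^2]$. Set
$$
H=|E|+s^2,\qquad\kappa=\frac1{kH},\qquad\vartheta=\frac{\kappa}{100qH},\qquad T=\frac{\ell}{\vartheta^2}.
$$
Place the node $(e,x,y,j)$ at $\big(\chi(x)\mathbf e_u+\chi(y)\mathbf e_v,\ \kappa(e,j,0)\big)$.

Let $\omega(t)=\min(1,\max(0,3t-1))$. Draw the wire with pair $h=(\alpha,\beta)$ that starts at $(e,x,y,0)$ as the curve
$$
t\mapsto\Big(\chi\big(x+\omega(t)(q+\operatorname{id}\alpha)\big)\mathbf e_u+\chi\big(y+\omega(t)\operatorname{id}\beta\big)\mathbf e_v,\ \ \kappa\big(e,\,t,\,t(1-t)h\big)\Big),\qquad t\in[0,1].
$$
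Its speed is $O(1)$, and its tag has norm at most $2/k$. The *network* consists of the nodes and the interior points of the wires with $3Tt\in\mathbb Z$. It is invariant under every $R_a$.

Define a function $\phi$ on the network. At a node of edge $e$, it is the graph distance to $(e,0,0,1)$, truncated at $\ell$. Along a wire, it is interpolated linearly in $\omega$. We claim that
$$
|\phi(z)-\phi(z')|\le T|z-z'|^2\qquad\text{for all network points }z,z'. \tag{8}
$$

This is immediate if $|z-z'|\ge\vartheta$. Otherwise the tags show that $z,z'$ belong to the same edge and that $|t-t'|\le1/(100qH)$. There are two cases.

- Both points have $\omega\in\{0,1\}$. These two values are then equal. Distinct $q$-th roots of unity are at least $4/q$ apart, so both points lie over the same node, and $\phi(z)=\phi(z')$.
- One point, say $z$, has $1/3<t<2/3$. The third tag coordinate gives $\frac29|h-h'|\le(1+H)/(100qH)$, so $h=h'$. Since $2q|\omega-\omega'|\le0.06$, the complex coordinates force the same starting node. The points thus lie on one wire, and coordinate $u$ gives $|z-z'|\ge4|\omega-\omega'|$. As $\omega-\omega'$ is a multiple of $1/T$,
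$$
T|z-z'|^2\ge|\omega-\omega'|\ge|\phi(z)-\phi(z')|.
$$

**Step 4: Anchors and the two clouds.** Let $M$ be the number of network points plus $|E|$. We add $K=2k+6$ classes of *anchors*, numbered by $c\in[K]$:

- For each $u$, the polygons $\{\chi(x)\mathbf e_u\}_{x\in\mathbb Z_q}$ and $\{\chi(x+\frac13)\mathbf e_u\}_{x\in\mathbb Z_q}$, with zero tag, form two classes. Each point of such a class $c$ has multiplicity $(K+c)M$.
- Each of the six signed basis vectors of the tag space forms its own class $c$, with multiplicity $(K+c)qM$.

Different classes have different multiplicities, all larger than $M$. Distinct anchors are at least $1/q$ apart, and every anchor is at distance at least $1$ from the network. Setting $\phi=0$ on the anchors therefore preserves (8).

Both $Y$ and $Y'$ contain the network and the anchors. For each $e$, $Y$ has an extra copy of $(e,0,0,0)$, and $Y'$ has an extra copy of $(e,0,0,1)$. The bound on $N$ follows from the choice of parameters.

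Each anchor class carries between $1/(3K)$ and $2/K$ of the mass, and all other points together carry at most $1/K$. The polygons and the opposite pairs of tag anchors therefore give, for both clouds,
$$
\frac1{3K}I\preceq\operatorname{Cov}(y)\preceq\mathbb E\,yy^\top\preceq O(1/k)\,I. \tag{9}
$$

**Step 5: Games of value $1$.** Take $a$ with $D_e(a)=1$ for all $e$. In each edge, the extra points of $R_aY$ and $Y'$ are the two ends of a wire. Match the clouds by moving the extra point and the interior points of that wire forward by one step. Leave all other points fixed.

For this matching, put $D=y-y'$ and $S=y+y'$. There are $3T|E|$ moves of length $O(1/T)$, so $\mathbb E|D|^2=O(|E|/(NT))$. The GW cost is $\mathbb E\langle D_1-D_2,S_1-S_2\rangle^2$.

By (9), $\mathbb E\langle D_1,S_2\rangle^2=O(\mathbb E|D|^2/k)$. The moduli of the complex coordinates are constant along a wire, so only the tags contribute to
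$$
|\langle D,S\rangle|=\big||y|^2-|y'|^2\big|\le4|D|/k.
$$
Hence $GW\le\tau:=C_1|E|/(kNT)$ for an absolute constant $C_1\ge1$.

**Step 6: Games of small value.** Suppose, for a contradiction, that $GW<c_0\ell\tau$. Lemma 3, (9) and Birkhoff's theorem give an affine isometry $\Phi$ and a bijection $y\mapsto y'$ from $Y$ to $Y'$ with
$$
\Lambda:=\sum_{y\in Y}|\Phi(y)-y'|^2\le O(c_0)\,\ell|E|/T. \tag{10}
$$
For small $c_0$, this is at most $|E|\vartheta^2\le(100q)^{-2}$. So every matched pair is within distance $1/(100q)$.

Each anchor has more than $M$ copies, so at least one copy is matched to an anchor. By separation, all its copies go to that same anchor. The induced map on anchors changes distances by at most $1/(50q)$, so it is a permutation. It cannot decrease multiplicities, so it preserves them, and hence preserves every class.

Between the two polygons in coordinate $u$, the three smallest distances are $2\sin(\pi j/(3q))$ for $j=1,2,4$. They differ from each other by at least $1/q$. The permutation thus preserves the pairs of the form $(x,x+\frac13)$ and those of the form $(x+\frac13,x+1)$. It is therefore a rotation in each coordinate, and it agrees with some $R_a$ on all anchors.

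The affine map $\Phi-R_a$ consequently has norm at most $\sqrt{\Lambda/M}$ at every anchor. Every network point is an affine combination of anchors whose coefficients have absolute sum $O(1)$. Indeed, it has two nonzero complex coordinates and a bounded tag, and the origin is a midpoint of two anchors. So $|\Phi-R_a|^2=O(\Lambda/M)$ at each of the $M$ non-anchor points of $Y$. It follows that
$$
\sum_{y\in Y}|R_ay-y'|^2=O(\Lambda).
$$

Now sum (8) over the matching. Everything cancels except the extra points, so
$$
\sum_e\min(D_e(a),\ell)=\sum_{y\in Y}\big(\phi(R_ay)-\phi(y')\big)\le O(T\Lambda)\le O(c_0)\,\ell|E|,
$$
where the last step uses (10). All implicit constants are absolute. For small $c_0$, this contradicts (7). ∎

### B.4 Proof of Theorem 3

Take $\ell=\lceil4C/c_0\rceil$ and $k=\lfloor(r-3)/2\rfloor$. For small $c$, the assumption $r\ge C^6/c$ gives $k\ge A\ell^5$ and $\ell^6/k=O(c)$.

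Apply Lemmas 2 and 4, and round the coordinates to $O(\log N)$ bits. By Minkowski's inequality, rounding changes $\sqrt{GW}$ by at most twice the largest change in a squared distance. We can thus ensure that satisfiable formulas give $GW\le2\tau$, while negative instances give $GW\ge3C\tau$ with probability $1-o(1)$. A factor-$C$ approximation distinguishes the two cases.

For fixed $r$ and $C$ we have $N=O(2^{O(\ell^6n/k)})$. Both the reduction and an $O(N^{cr/C^6})$-time algorithm therefore take time $O(2^{O(c)n})$. The constant in this exponent depends only on $\gamma$ and $\Delta$. For small $c$, this contradicts Gap-ETH.

Finally, the squared distance matrices have rank at most $r+2$, and their COOT and GW values are equal by [2, Proposition 3]. ∎

## C Proof of Theorem 4

Fix an optimal summary $\mathbf X^*$ and optimal couplings $\pi_*$, with cost $\omega^p$. In the classical problem, we take $\pi_*$ to be a pair of partitions. We may assume that they have no empty cluster, by also trying smaller $g$ and $m$.

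The couplings can be taken to be vertices. If $\omega>0$, some block then meets two distinct values of $\mathbf X$, each with mass at least $2^{-\mathrm{poly}}$. Hence $\omega=0$ or $\omega\ge2^{-\mathrm{poly}}$, and we can guess $\hat\omega\in[\omega,2\omega]$ among polynomially many values. Below, $K$ denotes quantities of size $(2gm)^{O(1)}$.

**A rough summary.** View the rows of $\mathbf X$ as weighted points of $L^p(\mathbf v)$. By Jensen's inequality, the $g$ centers $k\mapsto\mathbb E(X^*_{jl}\mid k)$, $j\in[g]$, cluster them at $p$-th power cost at most $\omega^p$.

In any metric space, $D^p$-seeding finds $g$ centers whose expected cost is at most $4^p(\ln g+2)$ times the optimum [28, Section 5]. Apply it to the rows, and likewise to the columns. Let $\mathbf Y$ be the matrix of weighted block averages of $\mathbf X$ for the two resulting partitions. Averaging is a contraction in $L^p$, so the triangle inequality and Markov's inequality give
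$$
\|X_{ik}-Y_{ik}\|_p\le K\omega
$$
with probability at least $0.9$.

**Guessing the summary.** Let $R(j)$ be the most likely rough row class of $i$ given $j$ under $\pi_*$. Define $S(l)$ in the same way for columns. Their conditional probabilities are at least $1/g$ and $1/m$. We guess both maps among $g^gm^m$ possibilities. By independence of rows and columns,
$$
\|X^*_{jl}-Y_{R(j)S(l)}\|_p^p\le gm\,\|X^*_{jl}-Y_{ik}\|_p^p\le K\omega^p. \tag{11}
$$

Choose powers of two $\mu_j,\lambda_l$ with $w'_j\le\mu_j^p\le2^pw'_j$ and $v'_l\le\lambda_l^p\le2^pv'_l$. They are known when the cluster weights are prescribed. In the classical problem we guess them among $(2+\log_2 n)^g(2+\log_2 d)^m\le2^{O(g^2+m^2)}nd$ possibilities.

Enumerate the matrices
$$
Z_{jl}=Y_{R(j)S(l)}+\frac{\varepsilon\hat\omega}{gm\,\mu_j\lambda_l}\,z_{jl},\qquad z_{jl}\in\mathbb Z,\quad|z_{jl}|\le K/\varepsilon .
$$
By (11), one of them satisfies $\|Z_{jl}-X^*_{jl}\|_p\le\varepsilon\omega$. With this summary, $\pi_*$ costs at most $(1+\varepsilon)^p\omega^p$.

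**Refinement.** Factor $\mathbf Z$ in $\mathbb R^m$ by setting $b_l=\mathbf e_l/(m\lambda_l)$ and $a_j=(m\lambda_lZ_{jl})_l$. Then $\|b_l\|_p\le1$ and $|u|\le2m^{3/2}\|\langle u,b_l\rangle\|_p$ for all $u$. Define $\hat a_i$ by $\langle\hat a_i,b_l\rangle=Y_{i,S(l)}$. The choice of $S$ gives
$$
\|\langle\hat a_i-a_j,b_l\rangle\|_p^p\le m\,\|Y_{ik}-Z_{jl}\|_p^p\le K\omega^p .
$$
Thus (3) holds with $\sigma=K\hat\omega$, and no search for seeds is needed.

Apply Proposition 3 with $\eta=\varepsilon/(2K)^p$. For prescribed weights, $\mathcal P$ is the product of the two transport polytopes. For the classical problem, it imposes only the marginals $\mathbf w$ and $\mathbf v$. The cheapest result over all guesses costs at most $(1+O(\varepsilon))\omega^p$, with overall probability at least $0.8$.

In the classical problem, assign each row to its cheapest cluster, and then each column. This produces partitions without increasing the cost. Rescaling $\varepsilon$ completes the proof. ∎
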